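# Decidable and undecidable properties of periodic channels realized by anonymous oblivious mobile robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transmission scheme of Yamauchi and Yamashita, a connected swarm of anonymous oblivious robots carries a message across a graph in its shape. The robots know their positions, see the whole swarm, and move one at a time. We ask how much of the performance of such a channel can be read off from the graph when it is a *corridor*, that is, a periodic graph of finite width.

We first prove a dichotomy. Either no swarm of two or more robots reaches arbitrarily distant receivers, or every sufficiently large swarm can carry exponentially many messages to such receivers. A polynomial-time algorithm tells which case holds. We then compare the capacity, measured in bits per robot, with the upper bound obtained by counting the shapes of the swarm. This bound is exactly computable, but we show that it is undecidable whether a given corridor attains it. The width of the corridor is part of the input.

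## 1 Introduction

A noiseless channel is usually understood by counting. In Shannon's finite-state channels every permitted sequence is a possible message, so the capacity is the exponential growth rate of their number. It can be computed exactly from the state diagram [9].

Yamauchi and Yamashita [11] introduced a noiseless channel of a different kind. A swarm of $k$ robots without identifiers or memory occupies a connected set of vertices of a graph. The robots move one at a time, and the shape of the swarm is the only record of the message. Counting shapes again bounds the number of messages. However, a shape is useful only if it can travel, and the trajectories of different messages must never merge.

This paper asks whether one can tell from the graph how much of the counting bound survives. We consider *corridors*, in which a finite cross-section is repeated along a line. The *capacity* $c(G)$ of a corridor $G$ is the number of bits per robot that large swarms can carry arbitrarily far. The *shape entropy* $h(G)$ is the number of bits per robot that they can display at rest. Thus $0\le c(G)\le h(G)$, and we study when each inequality is an equality. The shapes form a regular language, so one might expect both questions to be easy. Only the first one is.

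**Our contributions.**

1. We characterize the corridors through which some swarm of at least two robots reaches arbitrarily distant receivers. In each of them, all sufficiently large swarms carry exponentially many messages (Theorem 7).
2. We show that $c(G)>0$ is decidable in time polynomial in the width (Theorem 8).
3. From a Turing machine $T$ we construct a corridor $G_T$ with $0<c(G_T)<h(G_T)$ if $T$ halts, and $c(G_T)=h(G_T)$ otherwise (Theorem 9). Hence no algorithm converts every corridor into a finite-state noiseless channel of the same capacity (Corollary 15).

The width of $G_T$ depends on $T$. The third result concerns the exact capacity, and does not exclude approximation algorithms.

**Related works.** The closest work is [11]. It shows that transmission is impossible through a cut vertex and in the 4-grid, and that the optimal code size in the 8-grid of width two lies between $2^{k-14}$ and $(1+\sqrt2)^k$. It also computes the optimal code size for a given finite graph and a given $k$ by a maximum flow.

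Dumitrescu, Suzuki and Yamashita [5] obtained an undecidability result for modular robots with internal states, whose motion rules are part of the input. Our robots have no states, and the legal moves are fixed. Elkouss and Pérez-García [6] showed that the capacity of *noisy* finite-state channels cannot even be approximated.

We use several known ideas. Our closure operation is two-neighbor bootstrap percolation [3]. Demaine, Demaine and Verrill [4] applied it to coin-moving puzzles, together with the trick of exchanging the roles of two tokens when a destination is occupied. The iteration in Theorem 8 is in the style of the one for energy games [1].

Our encoding of a computation by a path through layers, including the division of a step into four changes, is adapted from Wrochna [10]. Lemma 10 is a form of Caron's theorem on linear bounded automata [2]. The counting in Lemma 12 is a pattern argument in the manner of Kesten [7] and Madras [8].

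A reachability reduction such as that of [10] only has to control the configurations reachable from one chosen start. Ours must also handle arbitrary configurations, since all of them count toward $h(G)$. Moreover, it must protect a computation from any number of outside robots, in a graph that such robots can otherwise fill completely.

**Organization of the paper.** Section 2 defines the model. Section 3 presents a transmission algorithm and characterizes positive capacity. Section 4 proves the undecidability result. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Swarms and moves

We identify a vertex set with the subgraph it induces, and write $S+v$ and $S-v$ for adding and deleting a vertex. Logarithms are binary.

A *configuration* in a graph $G$ is a finite connected set $C$ of vertices, each occupied by one robot. A *move* takes a robot from $u\in C$ to an adjacent vertex $v\notin C$, provided that $C-u+v$ is connected. The reverse of a move is a move. A *walk* is a sequence of configurations related by moves. An *algorithm* prescribes at most one move for each configuration. As in [11], it may depend on the graph, the sender and receiver, and the positions of all robots.

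**Observation 1.** *Let $S$ be a finite connected set. If $S$ has a path from $v$ to $u$ containing no cut vertex of $S$, then there is a walk from $S-v$ to $S-u$.*

Indeed, the vacancy can be passed along the path.

A set is *closed* if no vertex outside it has two neighbors in it. The *closure* of $X$ is the smallest closed set containing $X$. It consists of the vertices obtainable from $X$ by repeatedly adding a vertex with two neighbors in the current set. Such an addition preserves 2-connectivity.

**Lemma 2.** *A move of a swarm of at least two robots does not change its closure.*

**Proof.** In a move from $u$ to $v$, the vertex $v$ is adjacent to $u$. Since $C-u+v$ is connected, $v$ also has a neighbor in $C-u$. Thus the new configuration lies in the closure of the old one. The reverse move gives the other inclusion. ∎

### 2.2 Corridor as a noiseless communication channel

A *corridor* of width $n$ is a connected graph $G$ on $\mathbb Z\times\{0,\dots,n-1\}$ that is invariant under $\sigma(x,i)=(x+1,i)$. We call $x$ the *column* and $i$ the *row* of $(x,i)$. Edges are allowed only within a column or between consecutive columns, so $G$ is specified by $O(n^2)$ bits.

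In the channel $N_m$, the sender is $u_S=(0,0)$ and the receiver is $u_R=(m,0)$. A configuration is *initial* if it contains $u_S$, and *terminal* if it contains $u_R$. Run an algorithm from every initial configuration of size $k$, and record the first terminal configuration reached, if any. The number of distinct recorded configurations is its *code size*. Let $\mu_{N_m,k}$ be the maximum code size over all algorithms.

A *shape* is a configuration up to powers of $\sigma$. Let $s_k$ be the number of shapes of size $k$. We define
$$
\mu_k(G)=\limsup_{m\to\infty}\mu_{N_m,k},\qquad
c(G)=\limsup_{k\to\infty}\frac{\log\max\{1,\mu_k(G)\}}{k},\qquad
h(G)=\limsup_{k\to\infty}\frac{\log s_k}{k}.
$$
At most $k$ translates of a shape contain $u_S$, which gives the counting bound.

**Observation 3.** *$\mu_k(G)\le ks_k$, and hence $c(G)\le h(G)$.*

For lower bounds we use the flow interpretation of [11] in the following form.

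**Lemma 4.** *Suppose there are $M$ walks of $k$ robots from initial to terminal configurations of $N_m$, and no configuration lies on more than $Q$ of them. Then $\mu_{N_m,k}\ge M/Q$.*

**Proof.** Consider the finite graph of configurations formed by these walks. A set separating the initial from the terminal configurations meets every walk, so it has at least $M/Q$ elements. By Menger's theorem there are at least $M/Q$ vertex-disjoint paths from initial to terminal configurations. Stop each at its first terminal configuration, and let the algorithm follow these paths. ∎

## 3 Corridors of positive capacity

### 3.1 Tracks

A *track* is a connected induced subgraph $K$ of $G$ such that

- $u_S\in K$;
- $K$ is invariant under $\tau=\sigma^\kappa$ for some $\kappa\ge1$;
- $K$ is the closure, taken in $K$, of a finite set.

Let $\nu_0$ be the number of vertices of $K$ in $\kappa$ consecutive columns. We first construct solid swarms whose two ends can be adjusted one vertex at a time.

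**Lemma 5.** *For every track $K$ there are a constant $\rho$ and two enumerations $(y_i)_{i\in\mathbb Z}$ and $(z_i)_{i\in\mathbb Z}$ of its vertices, with $y_{i+\nu_0}=\tau y_i$ and $z_{i+\nu_0}=\tau z_i$, such that for $q-p\ge\rho$ the set*
$$S(p,q)=\{y_i:i>p\}\cap\{z_i:i\le q\}$$
*has the following properties.*

1. *It has $q-p$ vertices, $S(p-1,q)=S(p,q)+y_p$, and $S(p,q+1)=S(p,q)+z_{q+1}$.*
2. *It is connected, and remains so after deleting any vertices whose columns are pairwise more than $\rho$ apart.*
3. *Any two of its vertices are joined by a path in it that stays within $\rho$ columns of the interval of columns between them.*

**Proof.** Let $K$ be the closure of a finite set $X$, which we may take to be connected. Given a vertex $v$, choose a translate $\tau^jX$ avoiding $v$, and let $A$ be the component of $K-v$ containing it. The set $A+v$ is closed in $K$, so it equals $K$. Hence $K$ is 2-connected. Any two of its edges therefore lie on a cycle, and every finite subset of $K$ lies in a finite 2-connected subset.

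Choose a finite 2-connected set $B_0\subset K$ containing $X$ and all vertices of $K$ in $\kappa$ consecutive columns. Its closure is $K$. Thus there is a chain $B_0\subset B_1\subset\dots\subset B_e$ of 2-connected sets, growing by one vertex at a time, with
$$\tau^{-1}B_0\cup\tau B_0\subseteq B_e .$$
Order the sets $\tau^bB_i\cup\bigcup_{j<b}\tau^jB_e$ lexicographically by $(b,i)$. They grow by at most one vertex at a time, their intersection is empty, and their union is $K$. The order in which the vertices appear defines $(z_i)$. Symmetrically, the sets $\tau^aB_{i'}\cup\bigcup_{j>a}\tau^jB_e$ define $(y_i)$.

Distant translates of $B_e$ are disjoint. So for large $q-p$, the set $S(p,q)$ has the form
$$\tau^aB_{i'}\cup\tau^{a+1}B_e\cup\dots\cup\tau^{b-1}B_e\cup\tau^bB_i ,$$
and property 1 holds after a shift of the indices of $(z_i)$. The pieces of this union are 2-connected and of bounded size, and consecutive pieces share a translate of $B_0$.

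For large $\rho$, the deletion in property 2 removes at most one vertex from each piece. The pieces then remain connected, and consecutive ones still meet. For property 3, use only the pieces from one containing the first vertex to one containing the second. ∎

### 3.2 Algorithm TRAIN

Fix a track $K$ and a multiple $\ell$ of $\kappa$. *Car* $j$ consists of the $\nu=\nu_0\ell/\kappa$ vertices of $K$ in columns $j\ell,\dots,(j+1)\ell-1$. Cars are fixed parts of the graph, and we store information in their vacancies.

Let $1\le d<\nu$, and let $\mathcal H$ be a nonempty family of $d$-element subsets of car $0$, called *loads*. To *load* a car with $b\in\mathcal H$ is to vacate the translate of $b$ in it. To *unload* it is to fill it again.

A *train* is a set $S(p,q)$ in which one or more cars are loaded, each loaded car $j$ satisfying
$$p+w\le\nu j\le q-w .$$
Here $w\ge\rho$ is a constant. Since $y_{\nu j}$ and $z_{\nu j}$ are within a bounded distance of car $j$, we may and do take $w$ so large that these inequalities place the car inside $S(p,q)$, far from its ends.

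We use three operations.

- **Exit.** Unload the leftmost loaded car, and increase $p$ by $d$.
- **Relay.** Unload car $j+1$, and give any load to car $j$, which was not loaded.
- **Entry.** Increase $q$ by $d$, and give any load to a car to the right of all loaded cars.

We call $\mathcal H$ *portable* if two conditions hold for some such $w$. First, every train is connected. Second, every operation that turns a train into a train can be performed by a walk whose configurations differ from the first train in at most $w$ vertices.

Let $\mathcal H$ be portable and $k$ large. Put
$$W=w+3\nu,\qquad r=\lfloor (k-2W)/(\nu-d)\rfloor .$$
A *message* is an $r$-periodic sequence $(b_j)_{j\in\mathbb Z}$ of loads. In a *canonical state*, cars $a,\dots,a+r-1$ carry $b_a,\dots,b_{a+r-1}$, no other car is loaded, and
$$q=p+k+rd,\qquad |\nu a-p-W|\le\nu .$$
Such a state has exactly $k$ robots.

**Algorithm TRAIN** (one round from a canonical state)

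1. If $\nu a-p<W$, perform Exit. Then load car $a+r$ with $b_{a+r}$ by Entry.
2. Otherwise, perform Exit. For $j=a,\dots,a+r-2$ in this order, load car $j$ with $b_j$ by Relay. Then load car $a+r-1$ with $b_{a+r-1}$ by Entry.

TRAIN refers to the message, so its walks for different messages may meet. Lemma 4 extracts an oblivious algorithm from them.

**Lemma 6.** *If $\mathcal H$ is portable, then for all large $k$,*
$$\log\mu_k(G)\ge \frac{\log|\mathcal H|}{\nu-d}\,k-O(\log k).$$

**Proof.** In case 1, $\nu a-p$ increases by $\nu-d$, and in case 2 it decreases by $d$. Hence a round ends in a canonical state. With $a,p,q$ taken at the start of the round,
$$\nu a-(p+d)\ge W-2\nu\ge w,\qquad q-\nu(a+r)\ge W-\nu\ge w .$$
Thus every operation turns a train into a train. Moreover, the new vertices $z_{q+1},\dots,z_{q+d}$ are occupied when the round ends.

Start far to the left of $u_S$, with the same $a$ and $p$ for all messages. Let $m$ be a large multiple of $\kappa$, so that $u_R\in K$. Each of the $|\mathcal H|^r$ messages gives a walk through an initial configuration and, later, a terminal configuration of $N_m$.

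Suppose a configuration $C$ occurs during some operation. The train preceding this operation differs from $C$ in at most $w$ vertices, all within $k$ columns of $C$. So there are $k^{O(1)}$ possibilities for that train. There are $O(k^2)$ possibilities for the round and the operation within it, because the schedule does not depend on the message and advances $p$ in every round.

These data determine at least $r-1$ of the $r$ loads. Therefore $C$ lies on the walks of at most $k^{O(1)}$ messages, and Lemma 4 applies. ∎

### 3.3 Characterization

For a set $I$ of rows, let $G_I$ be the subgraph they induce. Its *left half* and *right half* consist of its vertices in the columns $x\le0$ and $x\ge0$, respectively. We call $I$ *permeable* if the closure of each half, taken in $G_I$, is all of $G_I$.

**Theorem 7.** *For a corridor $G$, the following are equivalent.*

1. *$\mu_k(G)>0$ for some $k\ge2$.*
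2. *Row $0$ belongs to a permeable set.*
3. *$G$ has a track.*
4. *There is $\varepsilon>0$ such that $\mu_k(G)\ge2^{\varepsilon k}$ for all large $k$.*

*In particular, each condition is equivalent to $c(G)>0$.*

**Proof.** (1 ⇒ 2) There are walks of $k$ robots from initial to terminal configurations for arbitrarily large $m$. One of them contains more than $s_k$ distinct configurations, and hence contains both $C$ and $\sigma^\kappa C$ for some $C$ and $\kappa>0$. By Lemma 2, all its configurations have the same closure $K$. Thus $u_S\in K$ and $\sigma^\kappa K=K$.

Let $I$ be the set of rows meeting $K$, and let $Z$ be the closure of the left half of $G_I$. This half contains $\sigma^{-j\kappa}C$ for large $j$, so $K\subseteq Z$. Also $\sigma^{-1}Z\subseteq Z$. Since $K$ has vertices arbitrarily far to the right in each row of $I$, we get $Z=G_I$. The right half is treated in the same way.

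(2 ⇒ 3) Let $I\ni0$ be permeable. For some $L$, column $1$ of $G_I$ lies in the closure of columns $-L,\dots,0$, and column $-1$ lies in the closure of columns $0,\dots,L$. By translation and induction, columns $0,\dots,L$ have closure $G_I$.

Every component of $G_I$ is therefore the closure of its part in these columns. In particular there are finitely many components, and $\sigma$ permutes them. The component of $u_S$ is a track.

(3 ⇒ 4) Take $\ell>2\rho+2$ and $d=1$. Let $\mathcal H$ consist of two singletons, one in column $0$ and one in column $1$ of the track. Vacancies in different cars are at least $\ell-1$ columns apart, so trains are connected by Lemma 5(2).

Each operation fills one vertex and vacates another. Join the two by a path from Lemma 5(3). This path stays more than $\rho$ columns away from the vacancies in all other cars. By Lemma 5(2), it contains no cut vertex of the union of the two trains. Observation 1 shows that $\mathcal H$ is portable, and Lemma 6 gives condition 4.

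(4 ⇒ 1) This is immediate. ∎

For example, in the 4-grid of width $n$ the left half of every $G_I$ is closed, so the capacity is zero. Now let $n\ge2$ and add the edges between $(x,n-1)$ and $(x+1,0)$, which roll the grid into a twisted cylinder. If $(x,i)$ is numbered $nx+i$, every vertex has two smaller and two larger neighbors. The set of all rows is therefore permeable. This corridor has positive capacity, although for large $n$ it looks locally like the infinite 4-grid.

**Theorem 8.** *Whether a corridor of width $n$ has positive capacity is decidable in time polynomial in $n$.*

**Proof.** The closure $Z$ of the left half of $G_I$ has the form $\{(x,i):i\in I,\ x\le f_i\}$, where $0\le f_i\le\infty$. We claim that every finite $f_i$ is less than $n$.

Otherwise, some integer $s\ge0$ is smaller than a finite $f_i$ and is not among the values $f_j$. Decrease every finite $f_j>s$ by one. The resulting set $Z'\subsetneq Z$ still contains the left half. Consider a vertex $v\notin Z'$ in row $j$.

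- If $f_j<s$, then $v\notin Z$, so $v$ has at most one neighbor in $Z'$.
- If $f_j>s$, then $\sigma v\notin Z$. Each neighbor $u\in Z'$ of $v$ lies in a column at least $s$, and hence in a row whose value exceeds $s$. Thus $\sigma u\in Z$, and again there is at most one such $u$.

So $Z'$ is closed, a contradiction.

We can now compute $f$ starting from $f=0$. While some vertex $(f_i+1,i)$ has two neighbors in the current set, increase $f_i$, replacing the value $n$ by $\infty$. The current set always lies in $Z$, and it is closed when the process stops. There are at most $n^2$ increases. The right half is symmetric.

Finally, start with all rows, and repeatedly delete a row that is not contained in both closures. Closures are monotone in $I$, so no row of a permeable set is ever deleted. The remaining set is permeable, and it suffices to check whether it contains row $0$. ∎

## 4 Attaining the counting bound

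Throughout this section, Turing machines are started on the empty input.

**Theorem 9.** *From a Turing machine $T$ one can compute a corridor $G_T$ such that $0<c(G_T)<h(G_T)$ if $T$ halts, and $c(G_T)=h(G_T)$ otherwise. Hence it is undecidable whether a given corridor, of unrestricted width, satisfies $c(G)=h(G)$.*

The idea is that a thin part of a swarm in $G_T$ spells a word, and its moves run a computation. Such a part can be sealed at both ends so that only its own computation can open it. A sealed computation that never stops immobilizes the swarm. If one exists, almost every large shape contains a copy of it. If none exists, every seal can be opened, and arbitrary shapes can be packed into a train.

### 4.1 Computations as words

We use deterministic machines working on a finite tape $[v]$, where $v$ is a word without brackets. In each step the head moves by one cell. It never creates, overwrites or passes a bracket. A *snapshot* is any choice of such a tape, a head position and a state.

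**Lemma 10.** *From $T$ one can compute such a machine $U$ that has an infinite run from some snapshot if and only if $T$ halts.*

**Proof.** We may assume that $T$ has a one-way infinite tape. The word $v$ has two components. One is a binary counter modulo $2^{|v|}$. The other is a work area for the first $|v|$ cells of $T$, with its head and state.

In each *round*, $U$ simulates one step of $T$, leaving the work area unchanged if $T$ has halted or would leave it. It then increments the counter. If the counter returns to zero, $U$ searches the work area for the halting state of $T$. If there is none, $U$ halts. Otherwise it resets the work area to the initial configuration of $T$.

A round is implemented by a bounded number of sweeps, each going in one direction until it meets a bracket, whatever the tape contains. Thus, from any snapshot, $U$ halts or begins a new round.

If $T$ halts, then $U$ runs forever on a sufficiently long, properly initialized tape. Suppose $T$ does not halt. An infinite run of $U$ would include a complete round that resets the work area. After that the simulation is faithful, so $U$ halts when the counter next returns to zero, a contradiction. ∎

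For each tape symbol of $U$, including the brackets, take a *left letter* and a *right letter*. A *head letter* is a pair of a state and a tape symbol. It is *halting* if $U$ has no step for that pair. We write a snapshot as a word consisting of $\vdash$, left letters, one head letter, right letters, and $\dashv$.

A *transition* is a quadruple $\theta=(\eta,\beta,\alpha,\eta')$ such that a step of $U$, or the reverse of a step, replaces $\eta\beta$ by $\alpha\eta'$. Here $\eta,\eta'$ are head letters, $\alpha$ is a left letter, and $\beta$ is a right letter. For each transition take two *auxiliary letters* $x_\theta,y_\theta$, and divide the replacement into
$$\eta\beta,\quad x_\theta\beta,\quad x_\theta y_\theta,\quad \alpha y_\theta,\quad \alpha\eta'. \tag{1}$$
The snapshots and these intermediate words are called *legal*. Let $P_0$ be the set of pairs of consecutive letters occurring in legal words.

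Add two letters $\lhd$ and $\rhd$, which will serve as signals spreading to the left and to the right. Let $\Gamma$ be the whole alphabet, and put
$$P=P_0\cup\{(a,\lhd),(\rhd,a):a\in\Gamma\}\cup\{(\lhd,\eta),(\eta,\rhd):\eta\text{ halting}\}.$$
A word is *admissible* if all its consecutive pairs lie in $P$. The following pairs of letters, in either order, are *related*:

- $x_\theta$ with $\eta$ and with $\alpha$, and $y_\theta$ with $\beta$ and with $\eta'$, for each transition $\theta$;
- $\lhd$ with every other letter except $\dashv$;
- $\rhd$ with every other letter except $\vdash$.

A *change* replaces one letter of an admissible word by a related letter, so that the word remains admissible. Note that $\vdash$ is related only to $\lhd$, and $\dashv$ only to $\rhd$.

The *mirror image* of a statement exchanges left with right, $\vdash$ with $\dashv$, and $\lhd$ with $\rhd$.

**Lemma 11.**

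1. *If $T$ halts, there is a snapshot such that every word obtainable from it by changes begins with $\vdash$ and ends with $\dashv$.*
2. *Suppose $T$ does not halt. Let $a_1\cdots a_t$ be admissible, with $a_1={\vdash}$ and $a_i\ne{\dashv}$ for $i<t$. Then some sequence of changes turns the first letter into $\lhd$, never writes $\vdash$ or $\dashv$, and writes nothing but $\lhd$ in positions $1$ and $t$. The mirror image also holds.*

**Proof.** We begin with two facts about legal words.

First, a word from $\vdash$ to $\dashv$ whose consecutive pairs all lie in $P_0$ is legal. These pairs force its interior to consist of left letters, a middle part, and right letters. The middle part is a head letter or one of the three intermediate pairs in (1). Each interior letter also determines whether its cell holds a left bracket, a right bracket or neither, so the pairs force the brackets into their proper places.

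Second, every change between legal words follows a sequence (1). Such a change inserts or removes one auxiliary letter, and by symmetry we need only consider removal. Apart from those in (1), the removals give $\alpha\beta$, $\eta y_\theta$ or $x_\theta\eta'$. None of these pairs occurs in a legal word.

For part 1, take a snapshot with an infinite run. Since $U$ is deterministic, this property is preserved by steps and reversed steps. Hence no word reached through legal words contains a halting letter. In such a word no letter can become $\lhd$: the last letter is not related to $\lhd$, and any other letter would need $\lhd$ or a halting letter on its right. Similarly no letter can become $\rhd$. By the first fact, all obtainable words are legal.

For part 2, suppose first that $a_t\ne{\dashv}$. We turn $a_t,\dots,a_1$ into $\lhd$ in this order, skipping letters that are already $\lhd$.

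Now let $a_t={\dashv}$. If some $a_i$ is $\lhd$ or halting, we do the same to $a_{i-1},\dots,a_1$. Otherwise the word contains no $\rhd$ either, since the first one would have to follow a halting letter. The word is then legal. Following (1), we reach a snapshot and run $U$ until it halts, which it does by Lemma 10. This produces a halting letter, and the previous case applies. The mirror image has the same proof. ∎

### 4.2 The corridor $G_T$

A *door type* is a pair $(X,Y)$, where each of $X$ and $Y$ consists of one letter or of two related letters, and
$$X\times Y\subseteq P,\qquad X\ne\{\dashv\},\qquad Y\ne\{\vdash\}.$$
For each $j\in\mathbb Z$, column $j$ of $G_T$ has the following vertices.

- The *room* $R_j$ is a clique with two vertices, called *twins*, for each letter of $\Gamma$.
- The set $D_j$ is a clique with one *door* of each type. The door $(X,Y)$ is adjacent to the vertices of $R_j$ with letters in $X$, and to those of $R_{j+1}$ with letters in $Y$.
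- Each door $\delta\in D_j$ has a left and a right *handle*. A handle consists of two new vertices, a *pin* and a *latch*, forming a path $\delta$–pin–latch. The left latch is adjacent to all vertices of $R_j$ with letters other than $\dashv$. The right latch is adjacent to all vertices of $R_{j+1}$ with letters other than $\vdash$.

There are no other edges, and the rows are numbered arbitrarily. We call $\dots,R_j,D_j,R_{j+1},\dots$ the *layers*. Each layer separates the graph. We will use three simple properties.

**(G1)** If both twins belong to a connected set, neither is a cut vertex of it.

**(G2)** A door $(X,Y)$ with ${\vdash}\in Y$ also has $\lhd\in Y$. The mirror image holds as well.

**(G3)** Every room vertex is adjacent to a door on each side.

For (G3), a door on the left of the letter $a$ is $(\{\rhd\},\{a\})$, or $(\{\rhd\},\{\vdash,\lhd\})$ if $a={\vdash}$. The other side is symmetric.

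Starting from $R_j$ and adding vertices with two neighbors in the current set, we obtain $D_j$, then both vertices of $R_{j+1}$ with letter $\lhd$, then the rest of $R_{j+1}$. The latches and pins between the two rooms follow. The same works leftward. Thus $G_T$ is itself a track, and $c(G_T)>0$ by Theorem 7.

### 4.3 Upper bound of $c(G_T)$ when $T$ halts

Let $a_1\cdots a_t$ be the snapshot of Lemma 11(1). We define a connected pattern $\Pi$ in columns $0,\dots,t$. It consists of

- all of $R_0$ and $D_0$, and all right pins of $D_0$;
- one vertex with letter $a_i$ in $R_i$, for $1\le i\le t$;
- the door $(\{a_i\},\{a_{i+1}\})$ in $D_i$, for $1\le i<t$;
- all of $D_t$ and all left pins of $D_t$.

A configuration *contains* $\Pi$ if it agrees exactly with a translate of $\Pi$ on $t+1$ consecutive columns.

**Lemma 12.** *If $T$ halts, then $c(G_T)<h(G_T)$.*

**Proof.** Consider a configuration containing $\Pi$ in columns $0,\dots,t$. We show that all moves preserve the following situation. The layers $D_0,D_t$ and the specified pins are occupied. The other robots between these two layers form a path with one vertex in each layer. This path spells a word obtainable from $a_1\cdots a_t$ by changes.

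A robot in $D_0$ or $D_t$ cannot move, since its pin would become isolated. Consequently no robot enters or leaves the region between them. A robot on one of the specified pins could only move to its latch. It would be isolated there, because the word begins with $\vdash$ and ends with $\dashv$.

A robot of the path cannot leave its layer, since an empty layer separates $D_0$ from $D_t$. Within its layer it must stay adjacent to its neighbors on the path, because all latches in the region are empty. If it moves to a different letter, the old and new letters belong to the same side of a neighboring door of the path. They are therefore related, and the new word is admissible. So the situation persists.

In particular, $D_0$ stays occupied forever. For $m\ge2k$, an initial configuration of size $k$ containing $\Pi$ never reaches the receiver. Hence $\mu_k(G_T)\le ks'_k$, where $s'_k$ counts the shapes of size $k$ that do not contain $\Pi$.

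It remains to bound $s'_k$. We may cut a shape between two consecutive columns and insert the columns of $\Pi$. The result is connected. Indeed, all edges across the cut ended in the room just to its right. So every component of the left part is now adjacent to the full room that begins $\Pi$. By (G3), every component of the right part is adjacent to the full door layer that ends $\Pi$.

Let $n$ be the width of $G_T$. A shape of size $k$ has at least $\lceil k/n\rceil-1$ places to cut. Take a shape counted by $s'_k$, and insert $\Pi$ at $g=\lfloor\varepsilon k\rfloor$ of them, where $0<\varepsilon<1/n$. Every occurrence of $\Pi$ in the result overlaps an inserted copy, so there are at most $(2t+1)g$ occurrences. Knowing which occurrences were inserted recovers the original shape and the cuts. Therefore
$$s'_k\binom{\lceil k/n\rceil-1}{g}\le 2^{(2t+1)g}\,s_{k+|\Pi|g}.$$
Using $\binom Ng\ge(N/g)^g$, we obtain
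$$c(G_T)\le h(G_T)+\varepsilon\Big(|\Pi|\,h(G_T)+2t+1-\log\frac1{n\varepsilon}\Big).$$
The last term is negative for small $\varepsilon$. ∎

### 4.4 Lower bound of $c(G_T)$ when $T$ does not halt

The *segment* of length $\ell$ consists of columns $0,\dots,\ell-1$ and the room $R_\ell$. A *block* is a connected subset of the segment that contains all of $R_0$ and $R_\ell$.

Two consecutive layers are *linked* if an edge, or a path through one handle, joins them using only occupied vertices. Since layers are separating cliques, a subset of the segment containing $R_0\cup R_\ell$ is a block exactly when

- all consecutive layers are linked, and
- every robot on a handle is joined to a robot in a layer through occupied vertices of that handle.

An *inner move* is a move from a block to a block. A *left insertion* replaces a block $B$ by a block $B+v$ that has a path from $v$ to $R_0$ containing no cut vertex of $B+v$. A *right insertion* is defined with $R_\ell$ instead. Insertions represent robots supplied from one side.

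**Lemma 13.** *Suppose $T$ does not halt. Every block can be turned into the full segment by inner moves and left insertions. The same holds with right insertions.*

**Proof.** We treat left insertions; the other proof is the mirror image. Call a room *shut* if all its robots are on the letter $\vdash$. Among the blocks reachable by inner moves, choose one that lexicographically minimizes
$$(\text{number of shut rooms},\ \text{number of robots on handles},\ \text{number of robots on pins}).$$
Call a handle *held* if its latch is adjacent to an occupied room vertex. Then:

$(*)$ If a held handle has an occupied pin, its latch is occupied.

Otherwise the robot on the pin is a leaf and can move to the latch, contradicting minimality. Thus the robots on a held handle are attached to a room, whether or not its door is occupied.

*Step 1: no room is shut.* Suppose otherwise, and let $R$ be the rightmost shut room. It is neither $R_0$ nor $R_\ell$. Starting at a robot $v_1\in R$, form a path
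$$v_1,\delta_1,v_2,\delta_2,\dots$$
of occupied vertices in successive layers to the right. Stop on reaching a letter $\dashv$ or the room $R_\ell$, or when the path cannot be continued. Its room vertices $v_1,\dots,v_t$ spell a word $a_1\cdots a_t$ satisfying the hypothesis of Lemma 11(2). The path ends in $v_t$ or in a door $\delta_t$.

All handles of the door layers met by the path are held. The left ones are held by the vertices $v_i$, and the right ones because no room to the right of $R$ is shut.

Suppose the path ends in $\delta_t$. Then the right handle of $\delta_t$ is not fully occupied. To see this, note that $\delta_t$ has a neighbor in the next room with a letter other than $\vdash$. This neighbor is empty, since the path cannot be continued. If the handle were full, the robot on its latch could move there, contradicting minimality. Hence no link to the next room uses $\delta_t$.

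We now carry out the changes given by Lemma 11(2). To *redirect* a vertex of the path is to replace it by a vertex of the same layer that is adjacent to its neighbors on the path. If the new vertex is empty, the robot moves there. If it is occupied, no robot moves and we only redefine the path.

Writing $a_1\cdots a_t$ for the current word, we change $a_i$ into $a'$ as follows.

1. If $i>1$, redirect $\delta_{i-1}$ to $(\{a_{i-1}\},\{a_i,a'\})$.
2. If $\delta_i$ exists, redirect it to $(\{a_i,a'\},Y)$. For $i<t$, take $Y=\{a_{i+1}\}$, or $Y=\{\vdash,\lhd\}$ if $a_{i+1}={\vdash}$. For $i=t$, take $Y=\{\lhd\}$.
3. Redirect $v_i$ to a vertex with letter $a'$.

All these door types exist. No robot moves in the full room $R_\ell$. We check that the set remains connected.

- *Along the path.* The path itself links the layers that it meets.
- *At its left end.* The vertex $v_1$ is redirected once, from $\vdash$ to $\lhd$. By (G2), it keeps all its neighbors on the left.
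- *At its right end.* The last vertex is redirected at most once. If it is $\delta_t$, no link to the right uses it. If it is $v_t$ and its robot moves, then its letter was not $\dashv$ and it had no occupied door neighbor on the right. A link to the right can then use it only through a left latch, and its new letter $\lhd$ serves equally well.
- *On handles.* A robot moving within a room arrives at a letter other than $\vdash$ and $\dashv$, so held handles remain held. Doors move only in layers whose handles are all held. By $(*)$, no robot on a handle is detached.

Thus all the moves are inner moves. They create no shut room, and at the end $R$ is no longer shut. This contradicts minimality.

*Step 2: filling.* By Step 1, all right handles are held. Suppose that the segment is full up to and including $R_j$, where $j<\ell$. The full part is 2-connected and is attached to the rest only at $R_j$. Together with (G1), this shows that none of its vertices is a cut vertex of the block.

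We can therefore insert every missing door and left latch of $D_j$, since each is adjacent to $R_j$. We insert each missing left pin through its latch. The latch is not a cut vertex, because the pin is also adjacent to its occupied door.

By (G3), some door of $D_j$ is adjacent to a robot in $R_{j+1}$. Let $\delta$ be a different door of $D_j$. Its left handle is full, and its right handle satisfies $(*)$, so $\delta$ is not a cut vertex.

Through $\delta$, fill a pair of twins adjacent to it in $R_{j+1}$. By (G1), we can fill the rest of $R_{j+1}$ through one of them. We then insert the missing right latches through this room, and the missing right pins through their latches. Throughout, $\delta$ does not become a cut vertex. The segment is now full up to $R_{j+1}$, and induction completes the proof. ∎

We call the two sequences of Lemma 13 a *left filling* and a *right filling*. We use them to run TRAIN on the track $G_T$, with $\kappa=1$.

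**Lemma 14.** *If $T$ does not halt, then $c(G_T)=h(G_T)$.*

**Proof.** Fix $\ell$ and $d\ge1$. Let $\mathcal H$ consist of the $d$-element sets that are complements of blocks in the segment of length $\ell$. We show that $\mathcal H$, if nonempty, is portable. Take $w\ge4\nu$ so large that both end rooms of the segment of any loaded car lie in $S(p,q)$.

A segment is attached to the rest of the graph only at its end rooms. So replacing one block by another inside a connected set preserves connectivity. In particular, trains are connected, and inner moves are moves of the whole swarm. Moreover, a vertex that is not a cut vertex of its block is not a cut vertex of the whole set. For a vertex of an end room, this follows from (G1).

For Relay, run a left filling of the block in car $j+1$. At the same time, run a right filling of the desired block in car $j$ backward. The first sequence has exactly $d$ insertions, and the second has exactly $d$ deletions. Pair them in order, and perform the intervening inner moves separately.

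Suppose that $v$ is to be inserted and $u$ deleted, and let $S$ be the current configuration together with $v$. The two insertion paths can be joined in the common end room. They give a path from $v$ to $u$ containing no cut vertex of $S$. Observation 1 performs the exchange.

For Exit, run a left filling and pair its insertions with the deletions of $y_{p+1},\dots,y_{p+d}$. Extend each insertion path from the left end room to the vertex being deleted, through the part of the swarm to the left of that room. No cut vertex is met there. Indeed, the current set $S(p+i,q)$ has none by Lemma 5(2), and replacing full segments by blocks preserves connectivity. Observation 1 applies again. Entry is the mirror image of Exit, run backward.

At each moment the configuration differs from the first train only in two cars, in $d$ vertices at an end, and in one traveling vacancy. Thus $\mathcal H$ is portable, and Lemma 6 gives
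$$c(G_T)\ge\frac{\log|\mathcal H|}{\nu-d}. \tag{2}$$

Now take any shape of size $k$, placed so that it meets exactly the columns $0,\dots,\ell-1$. Then $\ell\le k$. Filling columns $0$ and $\ell-1$ and the room $R_\ell$ turns it into a block. With $n$ the width of $G_T$, this block has between $k$ and $k+2n$ vertices outside $R_\ell$, and it arises from at most $4^n$ shapes. Hence, for some $\ell$ and $d$,
$$|\mathcal H|\ge\frac{s_k}{4^n(2n+1)k},\qquad \nu-d\le k+2n .$$
Let $k\to\infty$ along a sequence with $(\log s_k)/k\to h(G_T)$. Since $h(G_T)\ge c(G_T)>0$, eventually $|\mathcal H|>1$, and so $d\ge1$. Then (2) yields $c(G_T)\ge h(G_T)$. Observation 3 gives equality. ∎

The construction of $G_T$ is effective, so Lemmas 12 and 14 complete the proof of Theorem 9.

**Corollary 15.** *The number $2^{h(G)}$ is algebraic and can be computed exactly from the corridor $G$. In contrast, no algorithm produces, for every corridor $G$, a nonnegative integer matrix with spectral radius $2^{c(G)}$.*

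**Proof.** A finite automaton recognizes shapes column by column. It remembers the occupied vertices of the last column and which of them are already connected. Hence $\sum_ks_kz^k$ is a rational function computable from $G$, and $2^{-h(G)}$ is its smallest positive pole. Equality of real algebraic numbers is decidable. The proposed matrix would therefore decide whether $c(G)=h(G)$, contrary to Theorem 9. ∎

## 5 Conclusion

We studied the two extreme values of the capacity of a corridor. The capacity is positive as soon as one swarm of at least two robots reaches arbitrarily distant receivers, and this can be tested in polynomial time. Whether it equals the shape entropy is undecidable.

Several problems remain open. First, the gap that we prove between $c(G_T)$ and $h(G_T)$ shrinks with the space used by $T$, and we do not know whether capacity can be approximated to any prescribed accuracy. Second, we do not know whether $2^{c(G)}$ is always algebraic. Third, $G_T$ contains large cliques, and it would be interesting to know whether Theorem 9 holds for planar corridors or for corridors of a fixed maximum degree.

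## References

[1] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 38:97–118, 2011.

[2] A.-C. Caron. Linear bounded automata and rewrite systems: Influence of initial configurations on decision properties. In *TAPSOFT '91*, LNCS 493, pages 74–89, 1991.

[3] J. Chalupa, P. L. Leath, and G. R. Reich. Bootstrap percolation on a Bethe lattice. *Journal of Physics C*, 12:L31–L35, 1979.

[4] E. D. Demaine, M. L. Demaine, and H. A. Verrill. Coin-moving puzzles. In *More Games of No Chance*, Cambridge University Press, 2002. arXiv:cs/0204002.

[5] A. Dumitrescu, I. Suzuki, and M. Yamashita. Motion planning for metamorphic systems: Feasibility, decidability, and distributed reconfiguration. *IEEE Transactions on Robotics and Automation*, 20(3):409–418, 2004.

[6] D. Elkouss and D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. *Nature Communications*, 9:1149, 2018. arXiv:1601.06101.

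[7] H. Kesten. On the number of self-avoiding walks. *Journal of Mathematical Physics*, 4:960–969, 1963.

[8] N. Madras. A pattern theorem for lattice clusters. *Annals of Combinatorics*, 3:357–384, 1999.

[9] C. E. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 27:379–423, 623–656, 1948.

[10] M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences*, 93:1–10, 2018. arXiv:1405.0847.

[11] Y. Yamauchi and M. Yamashita. Coding theory for noiseless channels realized by anonymous oblivious mobile robots. arXiv:1905.08526, 2019.
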